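# Sharp asymptotic confidence sequences without Hájek–Rényi inequalities: which burn-in periods and boundaries remain valid

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Gnettner and Kirch derive sharp asymptotic confidence sequences from a functional central limit theorem and two Hájek–Rényi inequalities. We determine what remains when these inequalities are replaced by a linear bound on the variances of sums. Their limit theorem then still holds for all burn-in periods $m$ outside a set of logarithmic density zero, and drawing $m$ at random from $[M,M(\log M)^\delta]$ restores sharp coverage. Stationary, triplewise independent coin tosses show that this is optimal in two respects. Coverage can fail throughout windows $[M,M(\log M)^{o(1)}]$. Moreover, under a monotonicity condition, every boundary outside the Gnettner–Kirch class can have coverage tending to zero. Centres other than the sample mean admit more boundaries, up to an exact integral test. In particular, for some stationary white noise satisfying the functional central limit theorem and both inequalities, intervals of length $O(\sqrt{\log t/t})$ have coverage zero for almost every mean, however they are centred.

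## 1. Introduction

Intervals $C_t(m)$, computed from $X_1,\dots,X_t$ and tuned to a burn-in period $m$, form a sharp asymptotic $(1-\alpha)$-confidence sequence for $\mu$ if

$$\lim_{m\to\infty}\mathbb P(\mu\in C_t(m)\text{ for all }t\in\mathbb N)=1-\alpha .$$

A functional central limit theorem (FCLT) only describes times $t$ comparable to $m$, so a second tool is used for very early and very late times. Robbins and Siegmund (1970) rely on independence, and Waudby-Smith et al. (2024) on strong invariance principles. Open-end change point monitoring similarly uses uniform approximations (Gösmann et al., 2021) or rates in the FCLT (Kutta and Kokoszka, 2025). More recently, Ge and Liu (2026) extended the approach by strong approximation to nonstationary series, Kutta and Shao (2026) developed self-normalised sequences, and Mathis and Waudby-Smith (2026) studied bounded horizons.

Gnettner and Kirch (2025, Remark 4.2) supplement the FCLT with only two Hájek–Rényi inequalities. Their boundaries must exceed the square-root scale by a power of $t/m$ or $m/t$, which excludes the mixture boundary of Robbins (1970).

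We show that this restriction has an intrinsic meaning. Under the FCLT and a linear variance bound, their boundaries need no maximal inequality for almost all $m$, and among suitably monotone boundaries they are the only ones with this property. We also find the shortest intervals that any procedure can achieve under such assumptions. For independent data, the known lower bounds have order $\sqrt{\log\log t/t}$ (Farrell, 1964; Duchi and Haque, 2024). Here even $\sqrt{\log t\,\log\log t/t}$ is unattainable.

Some related counterexamples are known. Pairwise independence does not imply the central limit theorem (Janson, 1988), and for stationary sequences the FCLT does not imply the law of the iterated logarithm (Volný and Samek, 2000). Our building block is a version of Menshov's example based on the Hilbert matrix (see Kashin and Saakyan, 1989). It is closest to the finite triplewise independent walks of Narayanan (2022). The new step is to combine such blocks on many scales while preserving the FCLT.

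Section 2 states the results for intervals centred at the sample mean, and Section 3 treats arbitrary centres. The limit theorem behind the positive results is proved in Section 4, and the examples are constructed in Section 5.

## 2. Confidence sequences centred at the sample mean

Write $S_t=\sum_{i\le t}(X_i-\mu)$ and $\hat\mu_t=\mu+S_t/t$, and let $W$ be a standard Wiener process. Neither of the following assumptions involves stationarity or mixing.

**Assumption $\mathcal F$.** For some $\sigma>0$, $n^{-1/2}S_{\lfloor n\,\cdot\rfloor}$ converges weakly to $\sigma W$ in $D[0,1]$. The estimators $\hat\sigma_t$ take values in $(0,\infty)$, and $\hat\sigma_t\to\sigma$ a.s.

**Assumption $\mathcal V$.** There is $K<\infty$ with $\mathbb E(S_b-S_a)^2\le K(b-a)$ for all $0\le a<b$.

Assumption $\mathcal V$ holds, for instance, for stationary series with summable autocovariances.

A *weight* is a function $\rho:(0,\infty)\to[0,\infty)$ that is not identically zero, is bounded on compact sets, and is continuous from at least one side at every point. Put $\chi(s)=\sqrt s\,\rho(s)$. The intervals of Gnettner and Kirch are

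$$C_t(m)=\hat\mu_t\pm\hat\sigma_t\,c\,\frac{\sqrt m}{t\,\rho(t/m)}.\tag{1}$$

Their simultaneous coverage lies between $\mathbb P(T_m(\rho)<c)$ and $\mathbb P(T_m(\rho)\le c)$, where

$$T_m(\rho)=\sup_{t\ge1}\frac{\rho(t/m)\,|S_t|}{\sqrt m\,\hat\sigma_t}=\sup_{t\ge1}\frac{\chi(t/m)\,|S_t|}{\sqrt t\,\hat\sigma_t}.$$

Their two growth conditions on $\rho$ can be written as one.

**Assumption $\mathcal{BC}$.** There are $\varepsilon>0$ and $C<\infty$ with $\chi(s)\le C\min(s,1/s)^\varepsilon$ for all $s>0$.

For such weights, $c$ is chosen as the $(1-\alpha)$-quantile of $Z_\rho=\sup_{s>0}\rho(s)|W(s)|$. This variable is a continuous seminorm of a centred Gaussian element of a separable Banach space, and it is a.s. positive. Its distribution function is therefore continuous (Tsirelson, 1975). Sharp coverage thus follows from

$$T_m(\rho)\xrightarrow{\mathcal D}Z_\rho\quad\text{for every weight }\rho\text{ satisfying }\mathcal{BC}.\tag{2}$$

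The next theorem is derived from Theorem 4.1 in Section 4.

**Theorem 2.1.** *Under Assumption $\mathcal F$, the following are equivalent.*

*(i) $S_t=O(t^{1/2+\varepsilon})$ a.s. for every $\varepsilon>0$.*

*(ii) Statement (2) holds as $m\to\infty$ outside a set $\mathcal E\subset\mathbb N$ with $\sum_{m\in\mathcal E,\,m\le M}1/m=o(\log M)$.*

*(iii) Statement (2) holds along some sequence $m\to\infty$.*

*If Assumption $\mathcal V$ holds as well, then (i)–(iii) are true, and $\mathcal E$ can be chosen such that*

$$\sum_{m\in\mathcal E,\ M\le m\le M\log M}\frac1m=o(\log\log M).\tag{3}$$

The set $\mathcal E$ depends on the unknown law of the data, but randomisation avoids it.

**Corollary 2.2.** *Let Assumptions $\mathcal F$, $\mathcal V$ and $\mathcal{BC}$ hold, and fix $\delta\in(0,1]$. Draw $m$ from the integers in $[M,M(\log M)^\delta]$, independently of the data and with probabilities proportional to $1/m$. Then the coverage of (1) tends to $1-\alpha$ as $M\to\infty$.*

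**Proof.** The normalising sum is $(\delta+o(1))\log\log M$, so $\mathbb P(m\in\mathcal E)\to0$ by (3). □

The matching lower bounds hold within a very narrow class of series.

**Definition 2.3.** A *coin sequence* is a strictly stationary ergodic sequence of fair signs $X_t\in\{-1,1\}$, any three of which are independent, that satisfies the FCLT with $\mu=0$ and $\sigma=1$.

Coin sequences satisfy $\mathcal V$ with $K=1$. In the next two theorems, $\hat\sigma_t$ is any estimator as in Assumption $\mathcal F$, for example the true value $1$.

**Theorem 2.4.** *Let $\lambda(M)\ge1$ satisfy $\log\lambda(M)=o(\log\log M)$. There are a coin sequence and integers $M_r\to\infty$ such that*

$$\min_{M_r\le m\le\lambda(M_r)M_r}T_m(\rho)\xrightarrow{P}\infty$$

*for every weight with $\liminf_{s\to\infty}s\rho(s)>0$. The $M_r$ can be taken from any prescribed infinite subset of $\mathbb N$.*

This covers all the weights $(1+s)^{\gamma_1+\gamma_2-1}s^{-\gamma_1}$, $0\le\gamma_1,\gamma_2<1/2$, recommended by Gnettner and Kirch. For them, no deterministic sequence of burn-in periods works for all coin sequences, and the factor $(\log M)^\delta$ in Corollary 2.2 cannot be reduced to $(\log M)^{o(1)}$.

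**Theorem 2.5.** *Let $\rho$ be a weight for which $\chi$ is monotone near $0$ and near $\infty$. If $\rho$ violates Assumption $\mathcal{BC}$, there is a coin sequence with $T_m(\rho)\xrightarrow{P}\infty$ as $m\to\infty$. The coverage of (1) then tends to zero for every constant $c$.*

Among weights with this monotonicity, $\mathcal{BC}$ is therefore the exact dividing line under $\mathcal F$ and $\mathcal V$. A weight satisfying it works for almost all $m$. A weight violating it may work along no subsequence. This applies to the mixture boundary, where $\chi(s)\asymp(\log s)^{-1/2}$ at infinity, and even if $\chi(s)=s^{-1/\log\log s}$ for large $s$.

## 3. Confidence sequences with arbitrary centres

More weights become available if the centre is updated only rarely at extreme times. Fix $J\in\mathbb N$. Let $\tau(s)=s$ on $[2^{-J},2^J)$ and $\tau(s)=2^{\lfloor\log_2s\rfloor}$ elsewhere, and put

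$$Z_{\rho,J}=\sup_{s>0}s\rho(s)\frac{|W(\tau(s))|}{\tau(s)}.$$

**Proposition 3.1.** *Let Assumptions $\mathcal F$ and $\mathcal V$ hold, and let $\rho$ be a continuous non-increasing weight with $\int_0^\infty\rho^2<\infty$. In (1), replace $\hat\mu_t$ by $\hat\mu_{\lceil m\tau(t/m)\rceil}$, and let $c$ be the $(1-\alpha)$-quantile of $Z_{\rho,J}$. This gives a sharp asymptotic confidence sequence. Moreover, $Z_{\rho,J}\xrightarrow{P}Z_\rho$ as $J\to\infty$.*

**Proof.** Coverage is governed by the supremum over $t$ of

$$\frac tm\,\rho(t/m)\,\sqrt m\,\big|\hat\mu_{\lceil m\tau(t/m)\rceil}-\mu\big|/\hat\sigma_t .$$

Over $t/m\in[2^{-J'},2^{J'})$, this supremum converges to its Wiener counterpart by $\mathcal F$. Apart from the a.s. bounded factor $1/\hat\sigma_t$, the supremum over $t/m\in[2^j,2^{j+1})$ with $|j|>J$ has second moment at most $4K2^j\rho(2^j)^2$. These bounds are summable over $j\in\mathbb Z$. The corresponding parts of $Z_{\rho,J}$ and, by Doob's inequality, of $Z_\rho$ satisfy bounds of the same form. Letting $J'\to\infty$ gives convergence in law to $Z_{\rho,J}$, whose distribution function is continuous for the same reason as before. The tail bounds also give the last claim. □

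For $\rho(s)=1/(\sqrt s\,\psi(s))$, $s\ge1$, the intervals have length of order $\psi(t/m)/\sqrt t$. Square integrability at infinity then means $\int_1^\infty ds/(s\psi(s)^2)<\infty$. No procedure can improve on this condition, even if the law of the noise is known.

**Theorem 3.2.** *Let $\psi:[1,\infty)\to[1,\infty)$ be non-decreasing with $\int_1^\infty ds/(s\psi(s)^2)=\infty$. There is a strictly stationary ergodic sequence $(e_t)$ of uncorrelated variables, with mean zero and variance one, that has the following properties.*

*(a) It satisfies the FCLT with $\sigma=1$. For some $C$ and all $n\in\mathbb N$, $x>0$,*

$$\mathbb P\Big(\max_{t\le n}|e_1+\dots+e_t|>x\Big)\le Cn/x^2.\tag{4}$$

*(b) Let $X_t=\mu+e_t$, and let $\tilde\mu_t=\tilde\mu_t(X_1,\dots,X_t)$ be any estimators. Then, for Lebesgue-almost every $\mu$,*

$$\limsup_{t\to\infty}\frac{\sqrt t\,|\tilde\mu_t-\mu|}{\psi(t)}=\infty\quad a.s.$$

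By stationarity, summing (4) over dyadic blocks gives both Hájek–Rényi inequalities of Gnettner and Kirch (2025). Their confidence sequences are thus valid for this noise. Yet (b), applied to midpoints, shows that intervals of length $O(\psi(t)/\sqrt t)$ have coverage zero for almost every $\mu$. The lengths $\sqrt{\log t/t}$, which strong invariance principles deliver, cannot be reached under their assumptions by any method.

## 4. Underlying limit theorem

For $k\ge0$, let $R_k=2^{-k}\max_{t\le4^k}|S_t|$, and set

$$q_n(\varepsilon,J)=\mathbb P\big(R_k>2^{\varepsilon|k-n|}\text{ for some }k\ge0\text{ with }|k-n|\ge J\big).$$

**Theorem 4.1.** *Let Assumption $\mathcal F$ hold, and let $1\le L_N\le N$ be integers. Suppose that for every $\varepsilon\in(0,1]$ there is $C\in\mathbb N$ with*

$$\max_{N\le n<N+L_N}q_n(\varepsilon,CL_N)\to0\qquad(N\to\infty).\tag{5}$$

*Then there is $E\subset\mathbb N$ with $|E\cap[N,N+L_N)|=o(L_N)$ such that (2) holds as $m\to\infty$ with $\lfloor\log_4m\rfloor\notin E$.*

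**Remark 4.2.** The proof rests on the inequality $R_{k+1}\ge R_k/2$. Under $\mathcal{BC}$, a boundary crossing $d$ scales away from $m$ makes $R_k$ exponentially large in $d$. It then stays large on a number of scales proportional to $d$. The FCLT says that such scales are rare. The covering argument behind the Hardy–Littlewood maximal inequality shows that they affect few values of $m$.

**Proof of Theorem 4.1.** By the FCLT, $\omega(x)=\sup_k\mathbb P(R_k>x)\to0$ as $x\to\infty$. Fix $\varepsilon\in(0,1]$, the corresponding $C$, and $J\in\mathbb N$. Let

$$\Gamma=\{k\ge0:\ N-2CL_N\le k<N+(2C+1)L_N,\ R_k>2^{\varepsilon J/2}\}.$$

Call $n\in[N,N+L_N)$ *bad* if $R_k>2^{\varepsilon d}$ for some $k$ with $d=|k-n|\in[J,CL_N]$. In that case $R_{k+i}>2^{\varepsilon d/2}$ for all integers $0\le i\le\varepsilon d/2$. The interval $I_n=[n-2d,n+2d]\cap\mathbb Z$ has at most $5d$ points, and at least $\varepsilon d/2$ of them lie in $\Gamma$. Hence $|I_n|\le(10/\varepsilon)|I_n\cap\Gamma|$.

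A finite family of intervals has a subfamily with the same union that covers no point more than twice. So there are at most $(20/\varepsilon)|\Gamma|$ bad indices. Taking expectations and using (5) gives

$$\limsup_{N\to\infty}\frac1{L_N}\sum_{N\le n<N+L_N}q_n(\varepsilon,J)\le\frac{20(4C+1)}{\varepsilon}\,\omega(2^{\varepsilon J/2}).\tag{6}$$

Next put

$$q(\varepsilon,J)=\sigma^2\sum_{|j|\ge J}4^{-\varepsilon|j|},\qquad f_n(\varepsilon)=\sup_{J\ge1}\big(q_n(\varepsilon,J)-q(\varepsilon,J)\big)^+ .$$

For fixed $j$, the FCLT and Kolmogorov's inequality for $W$ give $\limsup_n\mathbb P(R_{n+j}>2^{\varepsilon|j|})\le\sigma^24^{-\varepsilon|j|}$. For each fixed $J'$ it follows that $f_n(\varepsilon)\le q_n(\varepsilon,J')+o(1)$, by a union bound for $J<J'$ and by monotonicity for $J\ge J'$. Letting $J'\to\infty$ in (6) shows that the averages of $f_n(\varepsilon)$ over $[N,N+L_N)$ tend to zero. Since $f_n(\varepsilon)\le1$, so do the averages $\bar f_N$ of $f_n=\sum_{r\ge1}2^{-r}f_n(1/r)$.

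Define

$$E=\Big\{n:\ f_n>\sup_{N\ge n/2}\bar f_N^{1/2}\Big\}.$$

Every $n\in[N,N+L_N)$ has $N\ge n/2$, so Markov's inequality gives $|E\cap[N,N+L_N)|\le\bar f_N^{1/2}L_N$. Also, $f_n\to0$ outside $E$. Therefore

$$\limsup_{n\to\infty,\ n\notin E}q_n(1/r,J)\le q(1/r,J)\qquad\text{for all }r,J\in\mathbb N.\tag{7}$$

Finally, let $\rho$ satisfy $\mathcal{BC}$, where we may take $\varepsilon=1/r$. Let $T_m^J$ and $Z^J$ be the suprema defining $T_m(\rho)$ and $Z_\rho$, restricted to $t/m$ and $s$ in $(4^{-J-2},4^{J+2})$. On this range $\rho$ is bounded, and every $s$ is approached by points $t/m$ from a side on which $\rho$ is continuous. Assumption $\mathcal F$ therefore gives $T_m^J\xrightarrow{\mathcal D}Z^J$. Moreover $Z^J\uparrow Z_\rho$, which is finite by the law of the iterated logarithm.

If $4^n\le m<4^{n+1}$ and $4^{k-1}<t\le4^k$, then

$$\chi(t/m)|S_t|/\sqrt t\le C'\,4^{-\varepsilon|k-n|}R_k$$

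with $C'$ depending only on $\rho$. All times omitted from $T_m^J$ have $|k-n|\ge J$. With probability at least $1-q_n(\varepsilon,J)$, we thus have

$$0\le T_m(\rho)-T_m^J\le C'\,2^{-\varepsilon J}\sup_t\hat\sigma_t^{-1}.$$

The last supremum is a.s. finite. Now (7) and Billingsley (1999, Theorem 3.2) give the claim. □

**Proof of Theorem 2.1.** Suppose (i) holds. Then $R_k\le\Xi\,2^{\varepsilon k/6}$ for all $k$, with $\Xi$ a.s. finite. If $n<2N$ and $d=|k-n|\ge N$, then $k\le3d$. Hence $q_n(\varepsilon,N)\le\mathbb P(\Xi>2^{\varepsilon N/2})$, and (5) holds with $L_N=N$. The resulting set $E$ has density zero. Each range $[4^n,4^{n+1})$ has harmonic sum at most $3$, so (ii) holds with $\mathcal E=\{m:\lfloor\log_4m\rfloor\in E\}$.

Clearly (ii) implies (iii). Suppose (iii) holds, and take $\rho(s)=(1+s)^{-1/2-\varepsilon}$. For every $m$, the event $\{T_m(\rho)<\infty\}$ agrees a.s. with $\{S_t=O(t^{1/2+\varepsilon})\}$. Convergence to a finite limit forces this event to have probability one, which is (i).

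Now assume $\mathcal V$. Each $S_t$ with $t\le4^k$ is a sum of at most $2k+1$ dyadic increments of different lengths. The Cauchy–Schwarz inequality gives the Rademacher–Menshov bound $\mathbb ER_k^2\le K(2k+1)^2$. By Chebyshev's inequality, uniformly in $n<2N$,

$$q_n(\varepsilon,J)\le72KN^2\sum_{d\ge J}d^24^{-\varepsilon d}=O(N^22^{-\varepsilon J}).$$

So (5) holds with $L_N=\lceil\log_2(N+1)\rceil$ and $C\ge3/\varepsilon$. The resulting $E$ again has density zero, which gives (ii). For large $M$ and $N=\lfloor\log_4M\rfloor$, every $m\in[M,M\log M]$ has $\lfloor\log_4m\rfloor\in[N,N+L_N)$. This gives (3). □

## 5. Underlying constructions

All examples use a random dyadic grid. Let $U_0,U_1,\dots$ be independent fair binary digits, and read $U=\sum_iU_i2^i$ modulo any power of two. A *dyadic interval* of length $2^r$ is a run of $2^r$ integers starting at some $t$ with $t-1+U\equiv0\pmod{2^r}$. We attach independent random variables to these intervals, with laws depending only on the length.

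The resulting system is stationary and ergodic. Indeed, the time shift acts on $U$ as the odometer $U\mapsto U+1$, which is measure preserving and ergodic. Two bounded functions of $U$ and finitely many attached variables become conditionally independent given $U$ once one of them is shifted far enough. Their covariances therefore tend to zero in Cesàro mean. The sequences below are shift-equivariant functions of this system, so they are stationary and ergodic too.

For even $\ell$ and $1\le u,j\le\ell$, put

$$H_{uj}=\frac1{\ell\sin(\pi(u-j+\frac12)/\ell)},\qquad\Delta_{uj}=\operatorname{dist}(u-j+\tfrac12,\ \ell\mathbb Z).$$

An *$\ell$-block* consists of $\ell$ consecutive *cells* of $\ell$ signs each, generated as follows.

- With probability $\ell/(2\ell-1)$ the block is *biased*. Draw $u$ uniformly from $\{1,\dots,\ell\}$ and an independent fair sign $\zeta$. Given these, all signs are independent, with mean $\zeta H_{uj}$ in cell $j$.
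- Otherwise, the cells are independent uniformly random arrangements of $\ell/2$ plus signs and $\ell/2$ minus signs.

**Lemma 5.1.** *The matrix $H$ is orthogonal, and*

$$|H_{uj}|\le\frac1{2\Delta_{uj}}\le1,\qquad\sum_j|H_{uj}|\le2+\log\ell,\qquad\sum_{j\le u}H_{uj}\ge\frac{\log(2u+1)}\pi.\tag{8}$$

*Any three signs of an $\ell$-block are independent and fair.*

**Proof.** Let $\mathbf w_x=\ell^{-1/2}(e^{2\pi ix\nu/\ell})_\nu$, where $\nu$ runs from $-(\ell-1)/2$ to $(\ell-1)/2$ in unit steps. Both $(\mathbf w_j)_j$ and $(\mathbf w_{u+1/2})_u$ are orthonormal bases of $\mathbb C^\ell$, and $\langle\mathbf w_{u+1/2},\mathbf w_j\rangle=(-1)^{u-j}H_{uj}$. So $H$ is orthogonal. The bounds (8) follow from $2x/\pi\le\sin x$ on $[0,\pi/2]$ and $0<\sin x\le x$ on $(0,\pi)$.

The law of the block is invariant under a global change of sign, so products of one or three signs have mean zero. Products of two signs from different cells have mean zero because the columns of $H$ are orthogonal. For two signs in the same cell, the mean is

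$$\frac{\ell}{2\ell-1}\cdot\frac1\ell-\frac{\ell-1}{2\ell-1}\cdot\frac1{\ell-1}=0 .$$

These moments determine the joint law of any three signs. □

The next result inserts, with probability of order $p_k$, an excursion of size $2^{a_k}\sqrt t$ at a time $t\asymp4^k$.

**Proposition 5.2.** *Let $\mathcal K\subset\mathbb N$ be infinite. For $k\in\mathcal K$, let $p_k\in(0,1]$ and $a_k\in\mathbb N$ satisfy $a_k\to\infty$, $16^{a_k}\le k$ and*

$$\sum_{k\in\mathcal K:\ k\le n\le k+2a_k}p_k\to0\qquad(n\to\infty).\tag{9}$$

*Then there is a coin sequence such that, for every finite non-empty $F\subset\mathcal K$,*

$$\mathbb P\Big(\max_{4^k\le t\le4^{k+1}}|S_t|<\frac{2^{k+a_k}}{80}\text{ for all }k\in F\Big)\le\frac{16}{\sum_{k\in F}p_k}+3200\max_{k\in F}4^{-a_k}.\tag{10}$$

**Proof.** *Construction.* All indices $k$ range over $\mathcal K$, so $k\ge16$. Let $\ell_k$ be the power of two with $2^{k+a_k}/(2k)<\ell_k\le2^{k+a_k}/k$. Then $2^{k/2}\le\ell_k\le2^k$, and hence

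$$\ell_k(2+\log\ell_k)\le2^{k+a_k},\qquad\frac{\ell_k\log\ell_k}\pi\ge\frac{2^{k+a_k}}{20}.\tag{11}$$

The numbers $d_k=4^k/\ell_k^2\ge k^{3/2}$ are powers of two with $\sum_k1/d_k<1$. Proceeding in order of increasing $d_k$, we can therefore choose pairwise disjoint residue classes $r_k\bmod d_k$. A time $t$ has *level* $k$ if $t-1+U\equiv r_k\pmod{d_k}$. Each dyadic interval of length $4^k$ contains exactly $\ell_k^2$ such times.

Declare each dyadic interval of length $16^k$ *active* with probability $p_k$. In every dyadic subinterval of length $4^k$ of an active interval, fill the times of level $k$, in order, with an $\ell_k$-block. All remaining times receive fair signs, and all these choices are independent. By Lemma 5.1, any three of the resulting $X_t$ are independent and fair, even given $U$.

*The FCLT.* Replace all signs of levels $k>k_0$ by fresh independent fair signs. Given $U$, the new sequence consists of iid pieces of length $16^{k_0}$ with uncorrelated entries. By Donsker's theorem, it satisfies the FCLT with $\sigma=1$. It suffices to show that the two partial sum processes differ on $[1,4^n]$ by an arbitrarily small multiple of $2^n$, in probability, as first $n\to\infty$ and then $k_0\to\infty$.

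Let $\beta=\sum_{k>k_0}1/d_k$, which tends to zero as $k_0\to\infty$. The expected number of replaced times in $[1,4^n]$ is $\beta4^n$. By Kolmogorov's inequality, the fresh signs contribute more than $x2^n$ with probability at most $\beta/x^2$.

Let $y_t$ be the conditional mean of $X_t$ given $U$, the active intervals, the block types and all pairs $(u,\zeta)$. Under this conditioning, the variables $X_t-y_t$ are negatively associated, since random permutations and unions of independent negatively associated families have this property (Joag-Dev and Proschan, 1983). Centred negatively associated variables satisfy Kolmogorov's inequality up to an absolute constant (Matuła, 1992). So the $X_t-y_t$ of levels $k>k_0$ contribute more than $x2^n$ with probability $O(\beta/x^2)$.

It remains to bound the partial sums of the $y_t$ of levels $k>k_0$. There are three ranges.

(I) *Levels with $k+2a_k<n$.* Given $U$ and the active intervals, the sums of $y_t$ over complete blocks are independent and centred. Their second moments are at most $\ell_k^2$, because $H$ is orthogonal. Order the blocks inside $[1,4^n]$ by their right endpoints. Their total variance is at most $\beta4^n$, so Kolmogorov's inequality again gives the bound $\beta/x^2$.

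Each partial sum also involves at most two incomplete blocks per level. By (8) and (11), these contribute at most

$$2\sum_{k:\,k+2a_k<n}2^{k+a_k}\le2^{n+1}\sum_{k:\,k+2a_k<n}2^{-(n-k)/2}=o(2^n).$$

The last step holds because $a_k\to\infty$ forces the smallest value of $n-k$ in the sum to tend to infinity.

(II) *Levels with $k\le n\le k+2a_k$.* Here $4^n\le16^k$, so $[1,4^n]$ meets an active interval of level $k$ with probability at most $2p_k$. By (9), all these $y_t$ vanish with probability tending to one.

(III) *Levels with $k>n$.* Put $\theta=2^{(n-k)/2}$, so that $\theta\ell_k\ge1$. Call cell $j$ of a biased block *hot* if $\Delta_{uj}\le\theta\ell_k$. The range $[1,4^n]$ meets at most two blocks of level $k$, and at most $\theta^4\ell_k+2$ consecutive cells in each. In either block, at most $\theta^4\ell_k+2+2\theta\ell_k\le5\theta\ell_k$ values of $u$ make one of these cells hot. A hot cell is thus met with probability at most $10p_k\theta$.

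Outside hot cells, $|y_t|\le1/(2\theta\ell_k)$. The expected number of active times of level $k$ in $[1,4^n]$ is $p_k\theta^4\ell_k^2$. The expected sum of $|y_t|$ outside hot cells is therefore at most $p_k\theta^3\ell_k\le p_k\theta2^n$. Finally, $\sum_{k>n}2^{(n-k)/2}<3$, and $p_k\to0$ by (9). So this range contributes $o_P(2^n)$, and the FCLT follows.

*The excursions.* Let $(t',t'+4^k]$ be the first dyadic interval of length $4^k$ with $t'\ge4^k$. Let $G_k$ be the event that it carries a biased block of level $k$ with $u>\ell_k/2$. Given $U$, these events are independent, with probabilities that are at least $p_k/4$ and do not depend on $U$. They are therefore independent.

On $G_k$, let $t''$ be the last time of cell $u$. Both $t'$ and $t''$ lie in $[4^k,4^{k+1}]$. Given $U$, $G_k$, $u$ and $\zeta$, the summands of $S_{t''}-S_{t'}$ are uncorrelated, so its variance is at most $4^k$. By (8) and (11), its conditional mean has modulus at least $2^{k+a_k}/20$. Let $G_k'$ be the part of $G_k$ on which $\max(|S_{t'}|,|S_{t''}|)<2^{k+a_k}/80$. Chebyshev's inequality gives $\mathbb P(G_k')\le1600\cdot4^{-a_k}\,\mathbb P(G_k)$.

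With $\Lambda=\sum_{k\in F}\mathbb P(G_k)$, the inequalities of Chebyshev and Markov yield

$$\mathbb P\Big(\sum_{k\in F}1_{G_k}\le\frac\Lambda2\Big)\le\frac4\Lambda,\qquad\mathbb P\Big(\sum_{k\in F}1_{G_k'}\ge\frac\Lambda2\Big)\le3200\max_{k\in F}4^{-a_k}.$$

Outside these two events some $G_k\setminus G_k'$ occurs, which proves (10). □

In the next two proofs we omit $\hat\sigma_t$, which is permitted because $\sup_t\hat\sigma_t<\infty$ a.s.

**Proof of Theorem 2.4.** Write $n_r=\lfloor\log_4M_r\rfloor$ and $L_r=r+\lceil\log_4\lambda(M_r)\rceil$. By the assumption on $\lambda$, we can choose the $M_r$ successively from the prescribed set so that

$$n_r>2n_{r-1},\qquad8\cdot6^{r^2}L_r\le\log_2n_r .$$

Let $F_r$ consist of the numbers $k=n_r+j$ with $j\in\{6L_r,6^2L_r,\dots,6^{r^2}L_r\}$, and put $a_k=2j$ and $p_k=1/r$. Let $\mathcal K=\bigcup_rF_r$. Then $16^{a_k}\le k$. The ranges $[k,k+2a_k]=[n_r+j,n_r+5j]$ are pairwise disjoint, so (9) holds.

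Since $\sum_{k\in F_r}p_k=r$, (10) shows that with probability tending to one there are $k=n_r+j\in F_r$ and $t\in[4^k,4^{k+1}]$ with $|S_t|\ge2^{k+2j}/80$. Every $m$ in the window lies in $[4^{n_r},4^{n_r+L_r}]$, so $t/m\ge4^{5r}$. For large $r$ we therefore have $\rho(t/m)\ge c_0m/t$ with some $c_0=c_0(\rho)>0$. Simultaneously for all these $m$,

$$\frac{\rho(t/m)|S_t|}{\sqrt m}\ge c_0\,2^{n_r}\frac{2^{k+2j}}{80\cdot4^{k+1}}=\frac{c_0\,2^j}{320}\ge\frac{c_0\,2^{6r}}{320}.\qquad\square$$

**Proof of Theorem 2.5.** Let $f(x)=\chi(4^{\pm x})$, where the sign selects an end at which $\mathcal{BC}$ fails. Then $f$ is eventually monotone. For every $\eta>0$, it satisfies $f(x)\ge2^{-\eta x}$ for arbitrarily large $x$. For each $r$, we can thus find an integer $b_r\ge r$ such that, with $J_r=2r^2b_r$,

$$f(x)\ge2^{-b_r}\quad\text{for }J_r-1\le x\le2J_r+1 .\tag{12}$$

This is clear if $f$ is eventually non-decreasing. Otherwise, take a large $x_0$ with $f(x_0)\ge2^{-x_0/(10r^2)}$ and set $b_r=\lceil x_0/(10r^2)\rceil$, so that $2J_r+1\le x_0$.

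Choose integers $N_r\ge\max(2J_r,16^{2b_r},3N_{r-1})$. Let *stage* $r$ consist of all $k\in[N_r,N_{r+2})$ with $k\equiv r\pmod2$. The stages are disjoint, and $\mathcal K$ is their union. On stage $r$, put $a_k=2b_r$ and $p_k=1/(rb_r)$.

Stage $r$ contributes at most $5/r$ to the sum in (9), and it contributes only if it meets $[n/2,n]$. At most three stages do so, and their indices tend to infinity with $n$. Hence Proposition 5.2 applies.

For large $m$, let $n=\lfloor\log_4m\rfloor$ and define $r$ by $2N_r\le n<2N_{r+1}$. The set

$$F=\{k\equiv r\ (\mathrm{mod}\ 2):\ J_r\le\pm(k-n)\le2J_r\}$$

lies in stage $r$, and $\sum_{k\in F}p_k\ge r$. For $k\in F$ and $t\in[4^k,4^{k+1}]$, (12) gives $\chi(t/m)\ge2^{-b_r}$. By (10), with probability tending to one, some such $t$ has $|S_t|/\sqrt t\ge2^{2b_r}/160$. Then $\chi(t/m)|S_t|/\sqrt t\ge2^r/160$, and $r\to\infty$ with $m$. □

**Proof of Theorem 3.2.** For $k\ge1$, put

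$$\Phi_k=1+\sum_{i=1}^k\psi(2^i)^{-2},\qquad p_k=\frac{\psi(2^k)^{-2}}{\Phi_k},\qquad A_k=\psi(2^k)\,\Phi_k^{1/4},\qquad v_k=p_kA_k^2=\Phi_k^{-1/2}.$$

By assumption $\Phi_k\to\infty$. Hence $A_k\uparrow\infty$ and $v_k\downarrow0$, and the Abel–Dini theorem gives $\sum_kp_k=\infty$.

A dyadic interval $I$ of length $2^k$, $k\ge1$, now has *level* $k$. Its Haar function $h_I$ equals $2^{-k/2}$ on the first half of $I$, $-2^{-k/2}$ on the second half, and zero elsewhere. Attach to $I$ a standard normal $g_I$ and an independent $\eta_I\in\{0,\pm1\}$ that takes each of the values $\pm1$ with probability $p_k/2$. Define

$$\xi_I=\sqrt{1-v_k}\,g_I+A_k\eta_I,\qquad e_t=\sum_I\xi_Ih_I(t).$$

The $\xi_I$ are symmetric with variance one, and $\sum_Ih_I(s)h_I(t)=1\{s=t\}$. So the series converges a.s. and in $L^2$, and the $e_t$ are uncorrelated with variance one. Likewise, the variables $e_t^0=\sum_Ig_Ih_I(t)$ are iid standard normal.

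(a) We bound the maximal partial sum of $e_t-e_t^0$ on $[1,n]$. Since $\mathbb E(\xi_I-g_I)^2\le2v_k$, the levels with $2^k>n$ contribute at most $\sum_{2^k>n}n2^{-k/2}\sqrt{2v_k}=o(\sqrt n)$ in $L^2$.

Complete Haar functions sum to zero. A level with $2^k\le n$ therefore contributes at most $2^{k/2}$ times the largest modulus among at most $3n2^{-k}$ coefficients. Using $1-\sqrt{1-v_k}\le v_k$ and $\mathbb Eg_I^4=3$, we see that the Gaussian parts contribute at most

$$\sum_{2^k\le n}v_k2^{k/2}(9n2^{-k})^{1/4}=o(\sqrt n)\quad\text{in }L^2 .$$

For the parts $A_k\eta_I$, put $z_k=2^{k/2}A_k$, so that $z_{k+1}\ge\sqrt2z_k$. The levels with $z_k\le x$ contribute at most $4x$ in total. Those with $z_k>x$ and $2^k\le n$ contribute nothing, except with probability at most

$$\sum_{z_k>x}3n2^{-k}p_k=3n\sum_{z_k>x}\frac{v_k}{z_k^2}\le\frac{6n}{x^2}\sup_{z_k>x}v_k .$$

Taking $x=\delta\sqrt n$ with arbitrary $\delta>0$ shows that the maximal difference is $o_P(\sqrt n)$, which gives the FCLT. For general $x$, the same bounds and Kolmogorov's inequality for $(e_t^0)$ give (4).

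(b) By Fubini's theorem and translation, it suffices to treat $\mu$ uniform on $(0,1)$ and independent of the noise. Let $\xi_k=2^{k/2}\xi_Ih_I(1)$, where $I$ is the interval of level $k$ containing $1$. Put

$$\Theta_k=\mu+\sum_{j\ge k}2^{-j/2}\xi_j,\qquad\Theta_k^*=\Theta_k\bmod1 .$$

Since $\Theta_k\to\mu$ a.s., we have $\Theta_k^*=\Theta_k$ for all large $k$.

Let $\mathcal H_k$ be generated by $U$, $\Theta_k^*$ and all coefficients of levels below $k$. These $\sigma$-fields increase, because $\Theta_k^*\equiv\Theta_{k+1}^*+2^{-k/2}\xi_k\pmod1$. As $\mu$ is uniform, $\Theta_k^*$ is independent of $U$ and all coefficients jointly. Together with the symmetry of the coefficients, this shows that $(\xi_j)_{j\ge k}$ is independent of $\mathcal H_k$.

Let $k\ge2$ and $t_k=2^{k-2}$, and suppose $U_{k-2}=0$. Then $1,\dots,t_k$ lie in one dyadic interval of length $2^{k-1}$, on which all Haar functions of levels at least $k$ are constant. So for $t\le t_k$, $X_t$ equals $\Theta_k$ plus terms of levels below $k$. Let $\mu_k^*$ be the value of $\tilde\mu_{t_k}$ on the sample with $\Theta_k$ replaced by $\Theta_k^*$. If $U_{k-2}=1$, set $\mu_k^*=0$. Then $\mu_k^*$ is $\mathcal H_k$-measurable. Put

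$$Y_k=2^{k/2}(\mu_k^*-\Theta_k^*)+\xi_k,\qquad Y_k'=2^{k/2}(\Theta_{k+1}-\mu).$$

Almost surely, for all large $k$ with $U_{k-2}=0$,

$$2^{k/2}(\tilde\mu_{t_k}-\mu)=Y_k+Y_k' .\tag{13}$$

The event $B_k=\{U_{k-2}=0,\ |Y_k|\ge A_k\}$ belongs to $\mathcal H_{k+1}$. Both $\mathbb P(\xi_k\ge A_k)$ and $\mathbb P(\xi_k\le-A_k)$ are at least $p_k/4$, so

$$\mathbb P(B_k\mid\mathcal H_k)\ge1\{U_{k-2}=0\}\,p_k/4 .$$

The digits are independent and $\sum_kp_k=\infty$, so these bounds have an infinite sum a.s. By Lévy's conditional Borel–Cantelli lemma, infinitely many $B_k$ occur.

Let $\kappa$ be the first $k\ge k_0$ for which $B_k$ occurs. The variable $Y_k'$ is centred, has variance one and is independent of $\mathcal H_{k+1}$, which contains $\{\kappa=k\}$. Hence $\mathbb P(|Y_\kappa'|>A_\kappa/2)\le4/A_{k_0}^2$. Letting $k_0\to\infty$ shows that, a.s., infinitely many $k$ satisfy $U_{k-2}=0$ and $|Y_k+Y_k'|\ge A_k/2$. By (13), for all large such $k$,

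$$\frac{\sqrt{t_k}\,|\tilde\mu_{t_k}-\mu|}{\psi(t_k)}\ge\frac{A_k}{4\psi(2^k)}=\frac{\Phi_k^{1/4}}4\to\infty .\qquad\square$$

## 6. Discussion and outlook

Under an FCLT and a linear variance bound, there are two thresholds for suitably monotone weights. For intervals centred at the sample mean, Assumption $\mathcal{BC}$ is necessary and sufficient for validity at almost all burn-in periods. For arbitrary centres, the threshold at infinity is square integrability, and adding the Hájek–Rényi inequalities does not move it. The examples operate at very large sample sizes. They delimit what these assumptions can guarantee and say little about performance in standard time series models.

Triplewise independence cannot be raised to fourwise independence in Theorem 2.4. Fourwise independent fair signs satisfy $\mathbb E(S_b-S_a)^4\le3(b-a)^2$, which implies $\sup_k\mathbb ER_k^4<\infty$ (Móricz, 1976). Then $\sup_nq_n(\varepsilon,J)\to0$ as $J\to\infty$, and the FCLT yields (2) with no exceptional set.

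We have identified the window length on which exceptional sets must be sparse, but not which sparse sets can occur. It would also be useful to extend Theorem 4.1 to monitoring statistics that maximise over both endpoints of a sum, and to statistics with estimated nuisance parameters.
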